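# Online Matrix Completion with Margin-Separable Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster, Pasteris and Tse bound the mistakes of online binary matrix completion by a row term plus a column term, and liken each term to a perceptron bound. Their result needs side information that *interpolates* the latent classes. We study side information that only *separates* the classes with a margin, with perceptron bound $N$ on each side.

With unlimited computation, $\tilde O(N)$ mistakes still suffice. For the two-class XOR pattern, the best efficient bound was $N^2$. We give a deterministic kernel algorithm that makes $O(N^{3/2}\log N)$ mistakes, and $O(Np\log N)$ when all margins lie in $[1,p]$. A second algorithm learns $m\ge N$ large-margin classifiers spanning $k$ dimensions with $\tilde O(\sqrt{kN})$ mistakes per classifier on average, where the perceptron pays $N$.

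We also prove lower bounds. In the low-degree model, $Np$ is optimal up to the logarithm for $p\le N^{1/5-\delta}$, and every pattern of rank at least two costs $N^{3/2-\delta}$ even for constant $p$. Under the subexponential learning-with-errors assumption, no pattern depending on both row and column has an efficient $\tilde O(N)$ bound.

## 1 Introduction

In online matrix completion, a learner is shown a row and a column, guesses the sign of the entry, and is then told the answer. Rows and columns come with side information, represented by kernels. In the latent block model, each row and each column has a hidden class, and the entry is a function of the two classes. We call this function the *pattern*.

If the classes were revealed, the learner could run perceptrons on the rows and on the columns and pay the sum of their mistake bounds. The basic question is whether hiding the classes costs anything more.

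Herbster, Pasteris and Tse [1] obtained a bound of this additive form and interpreted its terms through Novikoff's theorem. However, Novikoff's theorem asks for a function that is *at least* $1$ on a class and *at most* $-1$ off it. The bound of [1] asks for a function *equal* to the class indicator. The difference is substantial. Two well-separated balls have a constant Novikoff bound under the affine kernel, yet no affine function interpolates their indicators. The long-term memory results of [2] carry the same restriction.

We show that replacing interpolation by a margin is statistically free and computationally costly. We also give efficient algorithms that halve the known cost in the exponent. In the table, $N$ is the Novikoff bound, the *range* $p$ bounds the ratio of the largest margin to the smallest, and logarithmic factors are omitted.

| Problem | Unlimited computation | Efficient, previous | Efficient, this paper | Low-degree barrier |
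|---|---|---|---|---|
| XOR pattern, range $p\le N^{1/5-\delta}$ | $N$ | $Np^2$ | $Np$ | $Np$ |
| XOR pattern, any range | $N$ | $N^2$ | $N^{3/2}$ | $N^{6/5-\delta}$ |
| $N$ rows sharing $O(\log N)$ classifiers | $N$ | $N^2$ | $N^{3/2}$ | $N^{6/5-\delta}$ |
| Fixed pattern of rank at least two, constant range | $N$ | | | $N^{3/2-\delta}$ |

In classical terms, the second line says that the XOR of two halfspaces of margin $\gamma$ can be learned with $\tilde O(\gamma^{-3})$ mistakes. The quadratic kernel perceptron gives $\gamma^{-4}$. The first and last lines give a dichotomy in the low-degree model: at constant range, the additive bound survives exactly for patterns of rank one.

For unrestricted range, we leave a gap between the exponents $6/5$ and $3/2$. We show that lowering $3/2$ would improve, by a polynomial factor, the best approximation ratio known for agnostic learning of large-margin halfspaces.

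Section 2 fixes notation. Section 3 presents the first algorithm, and Section 4 applies it to latent block structure. Section 5 presents the second algorithm, and Section 6 the lower bounds. The main proofs are in the appendices.

### Related literature

The closest works are [1] and its refinement by Liu et al. [3], who remove a logarithm. Both normalize the rows of the comparator's factors. For similarity prediction, an inefficient reduction to ordinary classification appears in [4].

Without side information, bounds of order $\sqrt n$ times the trace norm are due to Hazan, Kale and Shalev-Shwartz [5]. Ledent et al. [6] prove bounds of that shape with side information for i.i.d. data. Our Theorem 5 holds for adversarial sequences. The multitask perceptrons of [7] gain when task vectors are close or the instances have favourable spectra. Algorithms and hardness for tasks sharing a few coordinates are given in [8].

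Algorithm 1 combines the matrix exponentiated gradient method [9] with the Prod update [10]. Comparator-dependent second-order bounds for matrices appear in [11]. What we add is that a large margin can pay for its own second-order term. Algorithm 2 is a volume-based Halving algorithm in the spirit of [12], and its prior is a $K$-norm density [13].

Our low-degree calculations use the hidden-direction method [14], as applied to planted sparse vectors by Mao and Wein [15]. Low-order moments of intersections of two halfspaces are studied in [16]. The idea of approximating a pseudorandom function by a polynomial threshold comes from hardness proofs for noisy halfspaces [17, 18, 19]. Our reductions turn such noisy problems into noise-free completion problems.

## 2 Preliminaries

On trial $t\in[T]$, the learner receives row features $x_t$ and column features $x'_t$, which lie in the unit balls of two Hilbert spaces. It predicts a label and then receives $y_t\in\{-1,1\}$.

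For a linear map $f(x)=F^\top x$ into $\mathbb R^d$, write $\|f\|=\|F\|_F$. The transductive model of [1] is the case where row $i$ has features $\sqrt{M^+}e_i/\sqrt{\mathcal R_M}$, with $\mathcal R_M=\max_iM^+_{ii}$. A factor matrix $P$ then has squared norm $\mathcal R_M\operatorname{tr}(P^\top MP)$, which is the row part of the quasi-dimension.

The trace norm is $\|W\|_1$. The notation $\tilde O$ hides logarithms of all parameters, including $T$. A *mistake bound* for a class of sequences bounds the expected mistakes on each sequence in the class. A learner is *efficient* if its running time is polynomial in $T$, the feature dimension and the parameters of the class.

For a testing problem with null law $\mathbb P_0$ and planted law $\mathbb P_1$, define
$$\operatorname{Adv}_D=\sup\{\mathbb E_1\psi:\ \psi\text{ a polynomial of degree at most }D,\ \mathbb E_0\psi^2\le1\}.$$
If $\operatorname{Adv}_D=1+o(1)$, then no such polynomial shifts its mean by a constant fraction of its null standard deviation. This is a standard form of evidence for computational hardness [20]. It does not prove hardness for all algorithms.

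## 3 Matrix Completion without Row Normalization

The following algorithm has no threshold and no prescribed scale.

> **Algorithm 1.** *Parameter:* $0<\eta\le1/2$. *Initialization:* $Y_1=0$.
>
> For $t=1,\dots,T$:
>
> - Set $u_t=(x_t,0)$, $v_t=(0,x'_t)$ and $S_t=u_tv_t^\top+v_tu_t^\top$.
> - Predict $\operatorname{sign}(u_t^\top\exp(Y_t)v_t)$, breaking ties arbitrarily.
> - On a mistake, set $Y_{t+1}=Y_t+\log(I+\eta y_tS_t)$. Otherwise set $Y_{t+1}=Y_t$.

All computation takes place in the span of the current and previously mistaken features. The algorithm therefore needs only kernel values, and its time per trial is cubic in the number of mistakes so far.

**Theorem 1.** *Suppose that linear maps $f,g$ into $\mathbb R^d$ satisfy $\|f\|^2\le a$, $\|g\|^2\le b$ and, on every trial,*
$$1\le\|f(x_t)\|\le p,\qquad 1\le\|g(x'_t)\|\le q,\qquad y_t\langle f(x_t),g(x'_t)\rangle\ge\gamma\,\|f(x_t)\|\,\|g(x'_t)\|,$$
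*where $\gamma\in(0,1]$. Then Algorithm 1 with $\eta=\gamma/(2\sqrt{pq})$ makes at most $B\ln B$ mistakes, where*
$$B=\frac{4(aq+bp)}{\gamma^2}.$$
*One may always take $p=\sqrt a$ and $q=\sqrt b$.*

For $p=q=1$, this recovers the realizable bound of [1], with a logarithm independent of the numbers of rows and columns. For larger $p$ and $q$, rescaling the factors to fit [1, 3] gives at best $(aq^2+bp^2)/\gamma^2$. In the worst case that is of order $ab/\gamma^2$, which the product-kernel perceptron already achieves. Theorem 1 gives $\tilde O((a\sqrt b+b\sqrt a)/\gamma^2)$.

## 4 Latent Block Structure

**Definition 2.** A *pattern* is a matrix $U^*\in\{-1,1\}^{k\times\ell}$ with distinct rows and distinct columns. A sequence belongs to $\mathbb S(U^*,N,p)$ if there are classes $r_t\in[k]$ and $c_t\in[\ell]$ with $y_t=U^*_{r_tc_t}$ such that the following holds. There are vectors $w_1,\dots,w_k$ with $\sum_r\|w_r\|^2\le N$ and
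$$\langle w_r,x_t\rangle\in[1,p]\ \text{ if } r=r_t,\qquad \langle w_r,x_t\rangle\in[-p,-1]\ \text{ otherwise},$$
and there are $\ell$ vectors that do the same for the columns.

The choice $p=\sqrt N$ places no restriction on the range, and we then write $\mathbb S(U^*,N)$. Here $N$ is exactly the Novikoff bound for one-versus-all perceptrons that are told the classes.

**Proposition 3.** *With unlimited computation, $\mathbb S(U^*,N)$ can be learned with $N\log_2(kT+1)+N\log_2(\ell T+1)+k\ell$ mistakes, even if $U^*$ is unknown.*

A pattern with one row or one column is learned by a single perceptron. Up to relabelling, the only other pattern of rank one is
$$\mathrm{XOR}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Apply Theorem 1 with $d=\gamma=1$, taking $f$ and $g$ to be the separators of the first row class and the first column class.

**Corollary 4.** *Algorithm 1 makes at most $8Np\ln(8Np)$ mistakes on $\mathbb S(\mathrm{XOR},N,p)$, and $O(N^{3/2}\log N)$ mistakes on $\mathbb S(\mathrm{XOR},N)$.*

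### 4.1 Online Community Membership Prediction

Suppose that two communities occupy convex subsets of the unit ball at distance $\Delta$. The learner sees pairs of points and must say whether they belong to the same community.

With the affine kernel, this is the XOR pattern with $N=O(\Delta^{-2})$. Corollary 4 gives $\tilde O(\Delta^{-3})$ mistakes in any dimension. The product-kernel perceptron gives $O(\Delta^{-4})$, and an affine interpolant need not exist.

## 5 Rows as Large-Margin Classifiers

Theorem 1 assumes an angular margin. This can fail when each row is a separate classifier of the columns, because a column may be close to the boundary of one classifier and far from the boundaries of the others. Our second algorithm needs no angular margin.

> **Algorithm 2.** *Input dimensions:* $x_t\in\mathbb R^m$ and $x'_t\in\mathbb R^n$. Let $\lambda=\sqrt{m+n}\,\ln(6T)$, and let $\pi$ be the law on $\mathbb R^{m\times n}$ with density proportional to $e^{-\lambda\|W\|_1}$.
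>
> For $t=1,\dots,T$:
>
> - Let $K_t=\{W:\ y_s\,x_s^\top Wx'_s>0\text{ for all }s<t\}$.
> - Predict any label that $\operatorname{sign}(x_t^\top Wx'_t)$ takes with probability at least $1/3$ under $\pi(\cdot\mid K_t)$.

**Theorem 5.** *If some $W^*$ with $\|W^*\|_1\le\tau$ satisfies $y_t\,x_t^\top W^*x'_t\ge1$ for all $t$, then Algorithm 2 makes at most*
$$2.5\,\tau\sqrt{m+n}\,\ln(6T)+2$$
*mistakes. It has a randomized implementation, in time polynomial in $m,n,T,\tau$, that fails with probability at most $1/T$.*

The bound is linear in $\tau$, whereas margin bounds are usually quadratic in the norm. It is optimal up to the logarithm when $m=n$ and $\sqrt n\le\tau\le n^{3/2}$. Indeed, every $r\times n$ sign matrix has trace norm at most $r\sqrt n$, so an adversary can label $n\lfloor\tau/\sqrt n\rfloor$ entries freely.

### 5.1 Multitask Learning and Long-Term Memory

Let the rows be $m$ tasks without side information. On trial $t$, the learner is given a task $i_t$ and an instance $x'_t$. Task $i$ has a vector $w_i$ with $\|w_i\|^2\le N$, and $y_t\langle w_{i_t},x'_t\rangle\ge1$ for all $t$.

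Write $\mathbb T(m,k,N)$ for the sequences in which the $w_i$ take at most $k$ distinct values. If the tasks are consecutive time segments, this is switching with long-term memory and known switch times.

**Corollary 6.** *There is an efficient randomized kernel algorithm with mistake bound*
$$\tilde O\big(\sqrt{kmN(m+N)}\big)$$
*on all sequences, fixed in advance, for which the $w_i$ span at most $k$ dimensions. In particular, the bound holds on $\mathbb T(m,k,N)$.*

For $m\ge N$, the average cost per task is $\tilde O(\sqrt{kN})$, against $N$ for independent perceptrons. With unlimited computation, $\mathbb T(m,k,N)$ can be learned with $m\log_2k+kN\log_2(T+1)$ mistakes (Appendix B.1).

## 6 Computational Lower Bounds

**Theorem 7.** *Fix $\delta\in(0,1/5)$, and let $N\to\infty$ and $D=\lfloor N^{\delta/5}\rfloor$. For each item below, there is a testing problem of size polynomial in $N$ with $\operatorname{Adv}_D=1+o(1)$. An efficient learner with the stated mistake bound would solve it in polynomial time, with error probability at most $0.1+o(1)$.*

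*(a) Mistake bound $10^{-5}Np$ on $\mathbb S(\mathrm{XOR},N,p)$, for any $4\le p\le N^{1/5-\delta}$.*

*(b) Mistake bound $N^{3/2-\delta}$ on $\mathbb S(U^*,N,44)$, for any fixed pattern $U^*$ of rank at least two.*

*(c) Mistake bound $10^{-3}N^{6/5-\delta}$ on $\mathbb T(N,\lceil\log_2N\rceil,N)$.*

Part (a) matches Corollary 4 up to the logarithm. It holds even when the column side information interpolates exactly.

The next bound is quantitatively weaker, but it applies to every efficient learner.

**Assumption (subexponential LWE).** There are a modulus $Q\in[n,\operatorname{poly}(n)]$, divisible by four, and an integer noise law on $[-Q/8,Q/8]$ with the following property. For every $\epsilon>0$, no algorithm running in time $2^{n^{1-\epsilon}}$ distinguishes samples $(\alpha,\langle\alpha,s\rangle+e\bmod Q)$ from uniform samples with constant advantage. Here $s\in\{0,1\}^n$ is a uniform secret, and each sample has a fresh uniform $\alpha\in\mathbb Z_Q^n$ and fresh noise $e$.

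See [21] for the relation between binary secrets and worst-case lattice problems.

**Theorem 8.** *Assume subexponential LWE, and fix $\nu\in(0,1)$.*

*(a) For every fixed pattern $U^*$ with $k,\ell\ge2$, no efficient learner has mistake bound $\tilde O(Ne^{(\ln N)^{1-\nu}})$ on $\mathbb S(U^*,N)$.*

*(b) No efficient learner has mistake bound $\tilde O\big(m\operatorname{poly}(k)\,e^{(\ln N)^{1-\nu}}+\operatorname{poly}(k,N)\big)$ on $\mathbb T(m,k,N)$.*

For interpolating comparators, the complexity term of [2] charges each switch an amount independent of their norms. Part (b) rules this out for large-margin comparators, even after any polynomial start-up cost.

Finally, we explain why the exponent $3/2$ will be difficult to improve.

**Proposition 9.** *Suppose that an efficient learner has mistake bound $O(N^{1+\kappa})$ on $\mathbb S(\mathrm{XOR},N)$. Consider any distribution of labelled points $(z,y)$ in the unit ball for which some $u$ with $\|u\|^2\le N_0$ has $\Pr[y\langle u,z\rangle<1]\le\rho\le1$. Then a classifier with expected error $O(\rho N_0^\kappa)+e^{-N_0/3}$ can be learned in time polynomial in $N_0$, $1/\rho$ and the dimension.*

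To our knowledge, the best ratio known for this problem is of order $\sqrt{N_0/\log N_0}$ [22], and kernel methods cannot improve its exponent [23]. Any $\kappa<1/2$ would do so. The exact exponent for unrestricted range remains open.

## References

[1] M. Herbster, S. Pasteris, L. Tse. Online matrix completion with side information. arXiv:1906.07255.

[2] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. arXiv:2008.07055.

[3] Y. Liu, K. Moridomi, K. Hatano, E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632.

[4] C. Gentile, M. Herbster, S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. COLT 2013.

[5] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

[6] A. Ledent, R. Alves, Y. Lei, M. Kloft. Fine-grained generalization analysis of inductive matrix completion. NeurIPS 2021.

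[7] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. JMLR, 2010.

[8] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.

[9] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

[10] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[11] J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML 2014.

[12] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[13] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[14] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

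[15] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[16] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. COLT 2025.

[17] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.

[18] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

[19] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

[20] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[21] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.

[22] A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. NIPS 2012.

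[23] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. arXiv:1211.0616.

[24] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[25] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[26] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. Machine Learning, 2006.

## A Proof of Theorem 1

Suppose that there are $M\ge1$ mistakes. Let $V$ be the span of the vectors $u_t,v_t$ over the mistaken trials, so $\dim V\le2M$. Every $Y_t$ maps $V$ to itself and vanishes on $V^\perp$.

**Upper bound on $Y_{T+1}$.** Take traces over $V$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. On a mistaken trial, it gives
$$\operatorname{tr}e^{Y_{t+1}}\le\operatorname{tr}\big(e^{Y_t}(I+\eta y_tS_t)\big)=\operatorname{tr}e^{Y_t}+2\eta y_t\,u_t^\top e^{Y_t}v_t\le\operatorname{tr}e^{Y_t}.$$
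Hence $\operatorname{tr}e^{Y_{T+1}}\le2M$, and so $Y_{T+1}\preceq\ln(2M)\,I$ on the whole space.

Write $f(x)=F^\top x$ and $g(x')=G^\top x'$. Let $Z$ be $F/\sqrt p$ stacked on $G/\sqrt q$. Then
$$\operatorname{tr}(Z^\top Y_{T+1}Z)\le(a/p+b/q)\ln(2M).\tag{1}$$

**Progress on a mistake.** The vectors $u_t$ and $v_t$ are orthogonal and have norm at most one. Therefore $\|S_t\|\le1$ and $S_t^2\preceq u_tu_t^\top+v_tv_t^\top$.

Put $\phi=\|f(x_t)\|$ and $\chi=\|g(x'_t)\|$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\operatorname{tr}\big(Z^\top\log(I+\eta y_tS_t)Z\big)\ge\frac{2\eta\gamma}{\sqrt{pq}}\,\phi\chi-\eta^2\Big(\frac{\phi^2}p+\frac{\chi^2}q\Big).$$
We have $\phi^2/p\le\phi\le\phi\chi$, and likewise $\chi^2/q\le\phi\chi$. The right side is therefore at least
$$\phi\chi\Big(\frac{2\eta\gamma}{\sqrt{pq}}-2\eta^2\Big)\ge\frac{\gamma^2}{2pq}.$$

Summing over mistakes and comparing with (1) gives $M\le(B/2)\ln(2M)$. By concavity, $\ln(2M)\le\ln(2B)+M/B-1$. Thus $M\le B\ln(2B/e)\le B\ln B$.

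The last claim of the theorem follows from $\|f(x_t)\|\le\|f\|$ and $\|g(x'_t)\|\le\|g\|$. ∎

## B Proofs for Sections 4 and 5

### B.1 Proof of Proposition 3

We use the expert construction of [24]. If they were told the row classes, the $k$ row perceptrons would make at most $N$ mistakes in total. Given the set of (class, trial) pairs at which they err, one can simulate them online and recover each row class. There are at most $(kT+1)^N$ such sets.

An expert specifies one such set for the rows, one for the columns, and a pattern. One expert is always right, so the Halving algorithm has the stated bound.

For $\mathbb T(m,k,N)$, an expert assigns each task to one of $k$ perceptrons and lists the at most $kN$ trials on which they err. There are at most $k^m(T+1)^{kN}$ such experts. ∎

### B.2 Proof of Theorem 5

**Lemma 10.** *If $W\sim\pi$ and $\|x\|,\|x'\|\le1$, then $\mathbb E(x^\top Wx')^2\le(m+n)/\lambda^2$.*

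*Proof.* Assume $m\ge n$. The singular values $s_1>\dots>s_n>0$ have density proportional to
$$\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{m-n}e^{-\lambda s_i}.$$
Integrate by parts against the vector field $(s_i^2)_i$. There is no boundary term, because the density vanishes where two singular values meet and the normal component of the field vanishes at $s_n=0$. This gives
$$\lambda\,\mathbb E\sum_is_i^2=\mathbb E\Big[(m-n+2)\sum_is_i+2\sum_{i<j}\frac{s_i^3-s_j^3}{s_i^2-s_j^2}\Big]\le(m+n)\,\mathbb E\sum_is_i,$$
since each fraction is at most $s_i+s_j$.

In polar coordinates, $\|W\|_1$ has a Gamma law with mean $mn/\lambda$. Hence $\mathbb E\|W\|_F^2\le mn(m+n)/\lambda^2$. Finally, $\pi$ is invariant under orthogonal maps on either side, so
$$\mathbb E(x^\top Wx')^2=\|x\|^2\|x'\|^2\,\frac{\mathbb E\|W\|_F^2}{mn}.\qquad\square$$

**Mistakes.** Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with $\mathbb EX^2\le1$ satisfies $\Pr[|X|>r]\le e^{1-r}$ [25]. Let
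$$E=\{W:\ |x_t^\top Wx'_t|<1\text{ for all }t\}.$$
Lemma 10 and a union bound give $\pi(E)\ge1-e/6\ge1/2$.

The margin assumption gives $W^*+E\subseteq K_{T+1}$. By the triangle inequality, translation by $W^*$ reduces the density by a factor of at most $e^{\lambda\tau}$. Therefore $\pi(K_{T+1})\ge e^{-\lambda\tau}/2$.

Each mistake removes at least a third of the remaining mass. The number of mistakes is thus at most
$$\frac{\lambda\tau+\ln2}{\ln(3/2)}\le2.5\lambda\tau+2.$$

**Running time.** We use the following result [25]. Suppose that a convex body has a membership oracle, contains a known ball of constant radius, and has polynomial diameter. Then a log-concave density on it, whose logarithm is computable up to an additive constant and has polynomial Lipschitz constant, can be sampled to total variation $0.01$ in polynomial time.

Convex programming finds a $W_0$ with $\|W_0\|_1\le2\tau$ and margin at least $1/2$ on all past trials. The Frobenius ball of radius $1/4$ around $W_0$ lies in $K_t$. The log-density is $\lambda\sqrt n$-Lipschitz.

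Since $\pi(K_t)\ge e^{-\lambda\tau}/2$ and $\|W\|_1$ has a Gamma tail, restricting to a ball of polynomial radius changes the conditional law by at most $0.01$. The sampling result therefore applies. A majority vote of $O(\log T)$ samples per trial returns an admissible label on every trial with probability at least $1-1/T$. ∎

### B.3 Proof of Corollary 6

Let $\Phi$ be a Gaussian projection to $n=O(N\log(mT))$ dimensions. By the Johnson–Lindenstrauss lemma [26], with probability at least $1-1/T$ we have, for all $i$ and $t$,
$$\|\Phi x'_t\|\le2,\qquad\|\Phi w_i\|\le2\sqrt N,\qquad y_t\langle\Phi w_{i_t},\Phi x'_t\rangle\ge1/2.$$
With kernels, $\Phi$ is generated online in Gram–Schmidt coordinates.

Run Algorithm 2 on the features $e_{i_t}$ and $\Phi x'_t/2$. The matrix with rows $4\Phi w_i$ has margin at least one, rank at most $k$, and Frobenius norm at most $8\sqrt{mN}$. Its trace norm is therefore at most $8\sqrt{kmN}$, and Theorem 5 gives the bound. The failure events add at most two expected mistakes. ∎

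## C Proofs for Section 6

### C.1 From noisy halfspaces to noise-free matrices

**A learner gives a test.** Suppose that a sample can be converted efficiently into $T\to\infty$ trials with two properties:

- Under the null, the labels are independent uniform signs, independent of all features.
- Under the planted law, the sequence lies in the learner's class with probability $1-o(1)$.

Run the learner with its time limit enforced, and answer "planted" if it makes at most $T/3$ mistakes. Under the null, its mistakes are $\operatorname{Binomial}(T,1/2)$. If its mistake bound is at most $T/30$, then by Markov's inequality the test errs with probability at most $0.1+o(1)$.

**Sources.** An *$(N_0,\rho)$-source* is a testing problem on labelled points $(z,y)$ in the unit ball. Under the null, the labels are independent uniform signs, independent of the points. Under the planted law, the samples are i.i.d. given a secret. The secret determines a vector $u$ with $\|u\|^2\le N_0$. A sample is *bad* if $y\langle u,z\rangle<1$, and this has probability at most $\rho$.

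**Lemma 11.** *Samples from an $(N_0,\rho)$-source can be converted efficiently in each of the following ways, preserving the null property.*

*(a) A sample of size $T=\lfloor N_0/\rho\rfloor$ gives $T$ trials. Under the planted law, they lie in $\mathbb S(\mathrm{XOR},60N_0,p)$ with probability at least $1-e^{-N_0/3}$, where $p\ge1$ is any bound on $|\langle u,z\rangle|$. If every bad sample has label $-1$ and $N_0$ is large, then XOR may be replaced by any fixed pattern with $k,\ell\ge2$.*

*(b) Let $k=\lceil\log_2m\rceil$ and $n_0=\lfloor1/(4\rho)\rfloor$. A sample of size $kmn_0$ gives $mn_0$ trials. Under the planted law, they lie in $\mathbb T(m,k,kN_0)$ with probability at least $1-1/m$.*

*Proof.* (a) Keep the labels, and set
$$x_t=(z_t,e_t,1)/\sqrt3,\qquad x'_t=(e_t,1)/\sqrt2.$$
Let $E$ be the set of bad trials. A Chernoff bound gives $|E|\le2N_0$ with the stated probability.

Put $\beta_t=-y_t-\langle u,z_t\rangle$ if $|\langle u,z_t\rangle|<1$, and $\beta_t=0$ otherwise. Then $\beta$ is supported on $E$ and $|\beta_t|\le2$. Define
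$$w=\sqrt3\,(u,\beta,0),\qquad w'=\sqrt2\,(-2\cdot\mathbf 1_E,1).$$
Off $E$, we have $y_t\langle w,x_t\rangle\in[1,p]$ and $\langle w',x'_t\rangle=1$. On $E$, we have $y_t\langle w,x_t\rangle\in[-p,-1]$ and $\langle w',x'_t\rangle=-1$. So $y_t$ is always the product of the two signs.

The row separators $\pm w$ have total squared norm at most $54N_0$. The column separators $\pm w'$ have total squared norm at most $4+32N_0$.

If all bad labels are $-1$, then only the sign pairs $(+,+)$, $(-,+)$ and $(+,-)$ occur, with labels $+$, $-$ and $-$. A pattern with $k,\ell\ge2$ other than XOR has a nonzero $2\times2$ minor. In that submatrix, one entry differs from the other three. Assign $(+,+)$ to this entry, negating all labels if necessary. Unused classes are separated by the constant function $-1$, whose squared norm is at most three.

(b) Give each task $n_0$ trials. For each trial, take $k$ fresh samples $(z^c,y^c)$ and a uniform sign $y$. Present
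$$x'=y\,(y^1z^1,\dots,y^kz^k)/\sqrt k$$
with label $y$. Under the null, the signs $yy^c$ are uniform and independent of $y$, so $y$ is independent of the features.

Let classifier $c$ equal $\sqrt k\,u$ on block $c$ and zero elsewhere. It fits a task unless one of that task's samples in block $c$ is bad, which has probability at most $1/4$. The blocks are independent given the secret. So the probability that some task is fitted by no classifier is at most $m4^{-k}\le1/m$. ∎

### C.2 Proof of Theorem 7

Let $(S,S',Y)$ be a random triple with finite moments, where $Y$ is a uniform sign. It defines a testing problem on samples $(\xi,\xi',y)\in\mathbb R^d\times\mathbb R^d\times\{-1,1\}$:

- Under the null, $\xi$ and $\xi'$ are standard Gaussian, $y$ is uniform, and all are independent.
- Under the planted law, $v$ and $v'$ are drawn once, independently and uniformly from $\{\pm d^{-1/2}\}^d$. In each sample, $(\langle v,\xi\rangle,\langle v',\xi'\rangle,y)$ is a fresh copy of $(S,S',Y)$. The orthogonal components remain independent standard Gaussians.

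Let $H_i$ be the orthonormal Hermite polynomials, and put $c_{ij\beta}=\mathbb E[H_i(S)H_j(S')Y^\beta]$ for $\beta\in\{0,1\}$. The absolute values of the coefficients of $\sqrt{i!}\,H_i$ sum to the number of involutions of $[i]$. Those of $H_i$ therefore sum to at most $\sqrt{i!}$.

**Lemma 12.** *With $T'$ samples,*
$$\operatorname{Adv}_D^2\le\Big(\sum_{i+j\le D,\ \beta}c_{ij\beta}^2\,(D/d)^{(i+j)/2}\Big)^{T'}.$$

*Proof.* Define
$$\Lambda_{v,v'}=\sum\prod_tc_{i_tj_t\beta_t}\,H_{i_t}(\langle v,\xi_t\rangle)\,H_{j_t}(\langle v',\xi'_t\rangle)\,y_t^{\beta_t},$$
where the sum is over index sequences with $\sum_t(i_t+j_t)\le D$.

For every $\psi$ of degree at most $D$, we have $\mathbb E_1[\psi\mid v,v']=\mathbb E_0[\psi\Lambda_{v,v'}]$. This can be checked on the Hermite basis, in coordinates whose first axes are $v$ and $v'$. By Cauchy–Schwarz,
$$\operatorname{Adv}_D^2\le\mathbb E_0\big(\mathbb E_{v,v'}\Lambda_{v,v'}\big)^2.$$

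Expand the square using independent copies $\tilde v,\tilde v'$ and the identity
$$\mathbb E_0\big[H_i(\langle v,\xi\rangle)H_{i'}(\langle\tilde v,\xi\rangle)\big]=\mathbf 1[i=i']\,\langle v,\tilde v\rangle^i.$$
An index sequence with $I=\sum_ti_t$ and $J=\sum_tj_t$ contributes
$$\Big(\prod_tc_{i_tj_t\beta_t}^2\Big)\,\mathbb E\langle v,\tilde v\rangle^I\;\mathbb E\langle v',\tilde v'\rangle^J.$$
Comparison of Rademacher and Gaussian moments gives $0\le\mathbb E\langle v,\tilde v\rangle^I\le(D/d)^{I/2}$, and likewise for $J$. Relaxing the total degree constraint to a constraint on each sample proves the lemma. ∎

Below, set $z=\xi/\max(\sqrt{2d},\|\xi\|)$ and define $z'$ in the same way.

**A source with rare large margins.** Let $h\ge1$. Let $A_0$ take the values $1$, $-h$ and $2h$ with probabilities proportional to
$$1,\qquad\frac{4h^{-1}-h^{-3}}3,\qquad\frac{h^{-1}-h^{-3}}6.$$
These weights sum to a number in $[1,2]$. Direct calculation gives $\mathbb EA_0=\mathbb EA_0^3=0$, and the unnormalized second moment is $1+2h-1/h$.

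Let $A=A_0R$, where $R$ is independent and uniform on $[1,2]$. This makes the law continuous. We have
$$\sigma^2:=\mathbb EA^2\in[7h/3,\,7h],\qquad1\le|A|\le4h,\qquad\Pr[A<0]\le\frac4{3h}.$$

Take $S=YA/\sigma$, with $Y$ independent of $A$, and let $S'$ be an independent standard Gaussian. Then $c_{ij\beta}=0$ unless $j=0$ and $\beta\equiv i\pmod2$. In that case it equals $\mathbb EH_i(A/\sigma)$, which vanishes for $i=1,2,3$.

The variable $A/\sigma$ has unit variance, and its square is at most $7h$. Hence $c_{i0\beta}^2\le i!\,(7h)^{i-2}$ for $i\ge4$. If $7hD^{3/2}/\sqrt d\le1/2$, then Lemma 12 and a geometric sum give
$$\operatorname{Adv}_D^2\le\exp\big(98\,T'h^2D^6/d^2\big).\tag{2}$$

Put $u=\sigma\sqrt{2d}\,v$. Then $\|u\|^2\le14hd$ and $|\langle u,z\rangle|\le4h$. Also, $y\langle u,z\rangle=A$ unless $\|\xi\|^2>2d$, which has probability $e^{-\Omega(d)}$ when $h=o(d)$. In that regime, $(z,y)$ is a $(14hd,\,2/h)$-source.

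**Part (a).** Take $h=p/4$, $N_0=N/60$ and $d=\lfloor N_0/(14h)\rfloor$. Lemma 11(a) gives $T=T'=\lfloor Np/480\rfloor$ trials, and $10^{-5}Np\le T/30$ for large $N$.

We have $h=o(d)$ and $hD^{3/2}/\sqrt d=O((pD)^{3/2}/\sqrt N)=o(1)$, so (2) applies. Its exponent is $O(p^5D^6/N)=o(1)$.

**Part (c).** Take $m=N$, $k=\lceil\log_2N\rceil$, $h=N^{1/5-\delta}$, $N_0=N/k$ and $d=\lfloor N_0/(14h)\rfloor$. Lemma 11(b) gives $T=N\lfloor h/8\rfloor$ trials from $T'=kT$ samples, and $10^{-3}Nh\le T/30$ for large $N$.

Again (2) applies, and its exponent is $O(k^3h^5D^6/N)=o(1)$.

**Part (b).** We use a different triple. Define $(S_0,S'_0)$ as follows.

- Given $Y=1$, the two coordinates are independent. Each equals $-1/4$ with probability $16/17$ and $4$ otherwise.
- Given $Y=-1$, the pair equals $(-2,-2)$, $(-1/2,1)$ or $(1,-1/2)$ with probabilities $1/9$, $4/9$ and $4/9$.

Both conditional laws have mean zero and identity covariance. The same holds for
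$$(S,S')=\sqrt{1-10^{-4}}\,(S_0,S'_0)+10^{-2}R,$$
where now $R$ is independent and uniform on $[-\sqrt3,\sqrt3]^2$.

This perturbation moves each coordinate by less than $0.025$. So $10(S+3/8)$ and $10(S'+3/8)$ have absolute value in $[1,44]$, and both are positive exactly when $Y=1$.

Present the features $x=(z,1)/\sqrt2$ and $x'=(z',1)/\sqrt2$. With probability $1-Te^{-\Omega(d)}$, every $\xi_t$ and $\xi'_t$ has squared norm at most $2d$. On that event, the vector
$$w=10\sqrt2\,(\sqrt{2d}\,v,\ 3/8)$$
satisfies $\langle w,x\rangle=10(S+3/8)$ and $\|w\|^2\le450d$. The columns are treated in the same way.

Embed these two row classes and two column classes in $U^*$, using a nonzero $2\times2$ minor as in Lemma 11(a). With $d=\lfloor N/1000\rfloor$ and $N$ large, the sequence lies in $\mathbb S(U^*,N,44)$.

Apart from $c_{000}=1$, every coefficient with $i+j\le2$ vanishes. Since $|S|,|S'|\le5$, the remaining coefficients with $i+j\le D$ satisfy $c_{ij\beta}^2\le(25D)^{i+j}$. For $T=T'=\lceil30N^{3/2-\delta}\rceil$, Lemma 12 gives
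$$\operatorname{Adv}_D^2\le\exp\big(O(TD^{9/2}/d^{3/2})\big)=1+o(1).$$

In all three parts, the test of Appendix C.1 completes the proof. ∎

### C.3 Proof of Theorem 8

Fix $0<\epsilon<\nu/4$. Let $L=n^{1-2\epsilon}$ and $r=2\lceil10L\rceil$.

**The labels.** Given a sample $(\alpha,\beta)$, draw a uniform sign $y$. Let $\zeta\in[-1/2,1/2)^{n+1}$ be $(\alpha,\ \beta+yQ/4)/Q$ reduced modulo one. If the sample is uniform, then $y$ is independent of $\zeta$.

For an LWE sample, put $\omega=\langle(-s,1),\zeta\rangle$. Then $\omega\equiv e/Q+y/4\pmod1$, so
$$y\sin(2\pi\omega)=\cos(2\pi e/Q)>0.7.$$
The sum $\sum_{i\le n}s_i\zeta_i$ has mean of absolute value at most $1/2$, and $|\zeta_{n+1}|\le1/2$. Hoeffding's inequality gives, for large $n$,
$$\Pr[|\omega|>L]\le2e^{-2(L-1)^2/n}\le\rho:=\exp(-n^{1-4\epsilon}).$$

**A halfspace with one-sided error.** Let $\psi(\omega)$ be the Taylor polynomial of $\sin(2\pi\omega)$ of degree $r-1$, plus $(2\pi\omega)^r/r!$. Since $r$ is even, Taylor's theorem gives
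$$0\le\psi(\omega)-\sin(2\pi\omega)\le\frac{2(2\pi\omega)^r}{r!}$$
for all real $\omega$. When $|\omega|\le L$, the right side is at most $2(2\pi eL/r)^r<0.1$. Thus $2y\psi(\omega)\ge1$ unless both $y=-1$ and $|\omega|>L$.

Define
$$z=r^{-1/2}\big((\zeta/\sqrt n)^{\otimes j}\big)_{j=1}^r,$$
so that $\|z\|\le1$. The polynomial $\psi$ has no constant term, and its coefficients are at most $e^{2\pi}$ in absolute value. Hence $2\psi(\omega)=\langle u,z\rangle$ for a vector $u$ that depends only on $s$ and satisfies, for large $n$,
$$\|u\|^2\le4r^2e^{4\pi}(n(n+1))^r\le N_0:=n^{3r}.$$

We have built an $(N_0,\rho)$-source whose bad samples all have label $-1$. Both its dimension and $1/\rho$ are at most $N_0$. Every fixed polynomial in $N_0$ is $2^{o(n^{1-\epsilon})}$. By the assumption, no test running in such time has constant advantage on this source.

**Part (a).** Put $N=60N_0$. By Lemma 11(a), an efficient learner cannot have mistake bound $\lfloor N_0/\rho\rfloor/30$.

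For large $n$ we have $\ln N\le n$, so $1/\rho\ge\exp((\ln N)^{1-4\epsilon})$. Since $4\epsilon<\nu$, this exceeds $e^{(\ln N)^{1-\nu}}$ by more than any power of $\ln N$. As $T$ is polynomial in $N$, the claimed mistake bound is impossible.

**Part (b).** Put $N=N_0^2$ and $m=N^C$, and let $k=\lceil\log_2m\rceil$. Choose the constant $C$ so that the learner's additive polynomial term, including its logarithmic factors, is at most $m$.

For large $n$, we have $kN_0\le N$ and $\ln N\le n$. The same comparison as in part (a) shows that the claimed mistake bound is $o(m/\rho)$. Lemma 11(b) then gives a successful test, which is a contradiction. ∎

### C.4 Proof of Proposition 9

Use the conversion of Lemma 11(a) with $T=\lfloor N_0/\rho\rfloor$. Choose $t$ uniformly from $[T]$, and run the learner on $t-1$ converted samples. Classify a new point $z$ by the prediction the learner would make if $z$ were sample $t$.

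The expected error of this classifier is the expected number of mistakes on $T$ converted samples, divided by $T$. By Lemma 11(a), this is at most
$$\frac{O(N_0^{1+\kappa})}T+e^{-N_0/3}=O(\rho N_0^\kappa)+e^{-N_0/3}.\qquad∎$$
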